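# Indefinite Kernel Networks with Strongly Mixing Samples: an Expander Criterion and Bounds beyond Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the convergence of coefficient regularized kernel networks under strong mixing, for bounded outputs and bounded continuous kernels whose sections are learnable online. The network converges to its population version in the supremum norm, with a distribution free bound in terms of the mixing coefficients, if and only if the absolutely convex hulls of the sections contain no expander graphs. The same criterion decides whether a separable superreflexive Banach space obeys a uniform law of large numbers for bounded strongly mixing sequences. Under polynomial mixing there is then either a polynomial rate or no uniform rate at all. We also extend Rio's variance inequality, and the central limit theorem under the Doukhan–Massart–Rio condition, to separable $L^p$ spaces with $2\le p<\infty$ and to all separable Banach lattices of type 2. Learning rates follow for every Hölder kernel on a bounded domain, with no condition on its singular functions.

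**Keywords:** Kernel network; indefinite kernel; α-mixing condition; expander graph; reproducing kernel Banach space; central limit theorem.

## 1 Introduction

The purpose of this paper is to find out what an indefinite kernel must satisfy for regression learning from strongly mixing samples. We give a necessary and sufficient condition within a large class of kernels, and we derive learning rates.

Let $X$ be a Polish space, for instance a domain of $\mathbb R^n$. Let $\rho$ be a Borel probability measure on $X\times[-1,1]$, with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbb E(y|x)$. A kernel is a continuous function $K:X\times X\to[-1,1]$. It need not be symmetric or positive definite. Given observations $z_i=(x_i,y_i)$, each with law $\rho$, the kernel network is

$$f_{\mathbf z}=\sum_{j=1}^m c_{\mathbf z,j}K(\cdot,x_j),\qquad \mathbf c_{\mathbf z}=\arg\min_{\mathbf c\in\mathbb R^m}\frac1m\sum_{i=1}^m\Big(y_i-\sum_{j=1}^mc_jK(x_i,x_j)\Big)^2+\lambda m\sum_{j=1}^mc_j^2.\tag{1.1}$$

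Write $Lf=\int K(\cdot,u)f(u)\,d\rho_X(u)$. The population version of $f_{\mathbf z}$ is $f_\lambda=L(\lambda I+L^*L)^{-1}L^*f_\rho$.

Dependence is measured by

$$\alpha(\mathcal J,\mathcal D)=\sup_{A\in\mathcal J,\,A'\in\mathcal D}|P(A\cap A')-P(A)P(A')|,\qquad \alpha_k=\sup_l\alpha\big(\sigma(z_i:i\le l),\sigma(z_i:i\ge l+k)\big).$$

We use the same notation for other random sequences, put $\alpha_0=1$, and set

$$r_m=\Big(\frac1m\sum_{k=0}^{m-1}\alpha_k\Big)^{1/2}.\tag{1.2}$$

Thus $m^{-1/2}\le r_m\le1$, and a sequence is strongly mixing exactly when $r_m\to0$. Stationarity is assumed only where stated.

For independent samples, continuity and boundedness of $K$ suffice for learning rates [22]; see [9, 24] for sharper estimates. Sun and Wu [23] treated strongly mixing samples under the Kernel Condition of [24]. If $(\sigma_l,\varphi_l,\psi_l)$ is the singular system of $L$, this condition asks that $\sum_l\sigma_l\varphi_l^2$ and $\sum_l\sigma_l\psi_l^2$ be bounded. It places the sections of $K$ in two Hilbert spaces, where the covariance inequality of Dehling and Philipp [7] applies.

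Many indefinite kernels have no such structure. Examples are rough Hölder kernels and kernels of reproducing kernel Banach spaces [26]. Under β-mixing, coupling transfers uniform convergence from independent samples without any Hilbert structure [12, 25]. That method is not available under α-mixing.

We prove three results.

1. For kernels whose sections are learnable online, a distribution free bound $\mathbb E\|f_{\mathbf z}-f_\lambda\|_\infty\le C_\lambda\,\omega(r_m)$ with $\omega(0+)=0$ exists if and only if the absolutely convex hulls of the sections contain no expanders (Theorem 4.2). This rests on a criterion for laws of large numbers in convex sets without long martingales (Theorem 3.1). In such sets, random walks on expanders are the only processes that need to be tested.
2. For each separable superreflexive feature space there is a dichotomy (Theorem 5.1). Either all its kernels have learning rates polynomial in $r_m$ under the usual prior condition, or (1.1) is not uniformly consistent for one of them.
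3. The Hilbert space variance bound holds, up to a constant, in separable $L^p$ spaces with $2\le p<\infty$ and in separable Banach lattices of type 2 (Theorem 3.5). It gives the central limit theorem under the same mixing condition as on the real line (Corollary 3.6), and learning rates for all Hölder kernels on bounded domains (Theorem 5.2).

The closest work on the geometric side is by Pisier [19] and by Mendel and Naor [14]. Pisier shows that uniformly curved spaces exclude expanders. Mendel and Naor relate nonlinear spectral gaps in uniformly convex spaces to norms of Markov operators, and our use of martingales is in their spirit. Their results concern symmetric stochastic matrices, while our sequences need not be Markov.

On the probabilistic side, the sharp variance bound and central limit theorem are due to Rio [21] and to Doukhan, Massart and Rio [8]. They were extended to Hilbert spaces in [15]. Results in more general Banach spaces, such as [3, 5, 6], are stated under stronger mixing or other dependence assumptions. We know of no earlier proof in $L^p$, $p>2$, under the scalar α-mixing condition.

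Section 2 introduces the geometric conditions. Section 3 studies empirical means in Banach spaces. Section 4 proves the criterion for the network, and Section 5 gives the learning rates.

## 2 Geometry of indefinite kernels

Let $D_0$ and $D_1$ be the closed absolutely convex hulls, in the supremum norm, of $\{K(\cdot,x):x\in X\}$ and $\{K(x,\cdot):x\in X\}$. They take the place of the two Hilbert spaces in [23].

Let $b_1,b_2,\dots$ be independent random signs. The sequential Rademacher complexity of a function class $F$ is

$$\mathcal R_k(F)=\sup\ \frac1k\,\mathbb E\sup_{f\in F}\Big|\sum_{j=1}^kb_jf(u_j)\Big|,$$

where the outer supremum is over points $u_j\in X$ depending on $b_1,\dots,b_{j-1}$. Its convergence to zero characterizes online learnability with the absolute loss [20].

**Online Condition.** $\mathcal R_k(D_0)\to0$ and $\mathcal R_k(D_1)\to0$.

It suffices to check this on the sections themselves. By Pisier's martingale inequalities [17], the condition holds whenever

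$$K(x,u)=\langle\Phi(x),\Psi(u)\rangle+c_0,\tag{2.1}$$

where $c_0$ is a constant and $\Phi,\Psi$ are bounded maps into a superreflexive Banach space $B$ and its dual. Superreflexive means isomorphic to a uniformly convex space. The expansion used in [23] is of this form with $B=\ell^2$.

For a bounded convex set $D$ in a Banach space, put

$$\tau_k(D)=\sup\ \frac1k\sum_{j=1}^k\mathbb E\|Y_j-Y_{j-1}\|.$$

Here the supremum is over $D$-valued dyadic martingales $Y_j=Y_j(b_1,\dots,b_j)$. For the unit ball of a superreflexive space, $\tau_k\to0$ by [17].

**Lemma 2.1.** *Under the Online Condition, for $i=0,1$, we have $\tau_k(D_i)\to0$ and $D_i$ is separable.*

*Proof.* Write $Y_j-Y_{j-1}=b_jd_j$. Choose $u_j\in X$ and $s_j=\pm1$, depending on $b_1,\dots,b_{j-1}$, with $s_jd_j(u_j)\ge\|d_j\|_\infty/2$. The signs $b_js_j$ are independent and generate the same filtration as the $b_j$. Hence

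$$\frac12\sum_j\mathbb E\|d_j\|_\infty\le\mathbb E\sum_jb_js_jY_k(u_j)\le k\mathcal R_k(D_i),$$

which proves the first claim.

Suppose $D_i$ contains an uncountable $3\varepsilon$-separated set $A$. The topology of pointwise convergence on a countable dense subset of $X$ is second countable. After deleting countably many points of $A$, every open set that meets $A$ meets it in an uncountable set.

Such an open set contains two open sets that meet $A$ and whose members differ by more than $2\varepsilon$, in a fixed direction, at a fixed point of $X$. Repeat this splitting $k$ times and pick a point of $A$ in each of the $2^k$ final sets. Averaging gives a dyadic martingale whose increments have norm at least $\varepsilon$. So $\tau_k(D_i)\ge\varepsilon$ for all $k$, a contradiction. □

In particular, the sections are Bochner measurable functions of $x$.

An *expander family* is a sequence of finite $d$-regular multigraphs $(V_n,E_n)$ in which at least $h|A|$ edges leave each set $A$ with $|A|\le|V_n|/2$. Here $d$ and $h>0$ do not depend on $n$. We say that $D$ *contains expanders*, with constant $\varepsilon>0$, if there are such a family and maps $\phi_n:V_n\to D$ with

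$$\frac1{|E_n|}\sum_{\{v,w\}\in E_n}\|\phi_n(v)-\phi_n(w)\|\to0,\qquad \frac1{|V_n|^2}\sum_{v,w\in V_n}\|\phi_n(v)-\phi_n(w)\|>\varepsilon.$$

This is a failure of the nonlinear spectral gap inequality of [14] by bounded maps. It cannot happen in a Hilbert space.

**Expander Condition.** Neither $D_0$ nor $D_1$ contains expanders.

From now on $D$ denotes a closed convex subset of the unit ball of a separable Banach space. The next two lemmas connect expanders with strong mixing.

**Lemma 2.2.** *Suppose $D$ contains no expanders. For each $\varepsilon>0$ there is $\delta>0$ such that any $D$-valued random variables $U,V$ with $\alpha(\sigma(U),\sigma(V))\le\delta$ and $\mathbb E\|U-V\|\le\delta$ satisfy $\mathbb E\|U-\mathbb EU\|\le\varepsilon$.*

*Proof.* Suppose the claim fails for some $\varepsilon$. Take a counterexample with $\delta\le1/32$. Replacing $U$ and $V$ by simple functions of themselves does not increase α. So we may assume that they take finitely many values, with $\mathbb E\|U-V\|\le2\delta$ and $\mathbb E\|U-\mathbb EU\|>\varepsilon$.

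Let $U'$ be a conditionally independent copy of $U$ given $V$. The law $\nu$ of $(U,U')$ is symmetric. Let $\pi$ be its marginal and $W$ the support of $\pi$. Since $P(U\in A|V)$ takes values in $[0,1]$,

$$\nu(A,A^c)\ge\pi(A)\pi(A^c)-\delta\qquad(A\subset W).\tag{2.2}$$

The mean distance is at most $4\delta$ under $\nu$ and exceeds $\varepsilon$ under $\pi\otimes\pi$.

We first remove the part of $W$ that expands poorly. Let $S$ be maximal among the sets, possibly empty, with $\pi(S)\le3/4$ and $\nu(S,S^c)\le\pi(S)/8$. By (2.2), $\pi(S)\le8\delta$. If $A\subset S^c$ is nonempty and $\pi(A)\le1/2$, maximality gives

$$\nu(A,S^c\setminus A)\ge\nu\big(S\cup A,(S\cup A)^c\big)-\nu(S,S^c)>\pi(A)/8.$$

Restrict $\nu$ to $S^c\times S^c$, add the mass $\nu(v,S)$ at each $(v,v)$, and normalize. We obtain a symmetric law $\nu'$ with marginal $\pi'=\pi(\cdot|S^c)$ such that

$$\nu'(A,A^c)>\tfrac18\min\{\pi'(A),\pi'(A^c)\}$$

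for all nonempty proper subsets $A$ of $S^c$. The mean distance is less than $6\delta$ under $\nu'$ and exceeds $\varepsilon-32\delta$ under $\pi'\otimes\pi'$. All these inequalities are strict. After a small perturbation we may therefore assume that every $N\nu'(v,w)$ is an even integer, for some large $N$.

We now reduce the degree as in [16]. Replace each $v$ by a cloud of $N\pi'(v)$ vertices. On each cloud put a $d_0$-regular multigraph with $h\ge1$, where $d_0$ is an absolute constant; see [11]. Add a perfect matching with $N\nu'(v,w)$ edges between the clouds of $v$ and $w$ whenever $v\ne w$.

Let $A$ be a set of at most $N/2$ vertices. Let $\bar A$ be the union of the clouds in which $A$ has a majority, and put $s=|A\triangle\bar A|$. At least $s$ cloud edges and at least $(|A|-s)/8-s$ matching edges leave $A$. The total is at least $\max\{s,(|A|-s)/8\}\ge|A|/9$.

Map each cloud to its point of $D$. Letting $\delta\to0$ shows that $D$ contains expanders, a contradiction. □

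**Lemma 2.3.** *Suppose $D$ contains expanders with constant $\varepsilon$. For all $m\in\mathbb N$, $0<a<1$ and $\eta>0$ there are a stationary reversible finite Markov chain $(w_i)$ and a map $\phi$ into any prescribed dense subset of $D$ such that*

$$\mathbb E\|\phi(w_1)-\mathbb E\phi(w_1)\|\ge\varepsilon/2,\qquad\mathbb E\|\phi(w_i)-\phi(w_j)\|\le\eta\quad(i,j\le m).$$

*The chain satisfies $\alpha_k\le a^k$. So does any sequence $(z_i)$ whose terms are conditionally independent given the chain, with the conditional law of $z_i$ depending only on $w_i$.*

*Proof.* By Cheeger's inequality [11], the nontrivial eigenvalues of the lazy walks on the graphs lie in $[0,1-h^2/(4d^2)]$. Choose $q$ with $(1-h^2/(4d^2))^q\le a$, and observe the walk every $q$ steps. The maximal correlation between $w_i$ and $w_{i+k}$ is at most $a^k$. With the Markov property this gives the mixing bounds.

The expected distance between $\phi_n(w_i)$ and $\phi_n(w_j)$ is at most $qm$ times the mean edge length. Take $n$ large and perturb $\phi_n$ slightly into the dense set. The first inequality follows from the triangle inequality. □

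## 3 Empirical approximation in Banach spaces by dependent sampling

We write $\bar\xi_m=\frac1m\sum_{i\le m}\xi_i$ and $\|\xi\|_2=(\mathbb E\|\xi\|^2)^{1/2}$. A *modulus* is a nondecreasing function $\omega\ge0$ with $\omega(0+)=0$. Since $\alpha_k$ is nonincreasing,

$$\alpha_{\lfloor m/N\rfloor}\le Nr_m^2\qquad(1\le N\le m).\tag{3.1}$$

### 3.1 A criterion for uniform convergence

**Theorem 3.1.** *Suppose $\tau_k(D)\to0$. The following are equivalent.*

(i) *$D$ contains no expanders.*

(ii) *There is a modulus $\omega$ such that $\mathbb E\|\bar\xi_m-v\|\le\omega(r_m)$ for every $D$-valued sequence whose terms have a common mean $v$.*

(iii) *For some $0<a<1$, $\mathbb E\|\bar\xi_m-\mathbb E\xi_1\|\to0$ uniformly over all $D$-valued functions of stationary reversible finite Markov chains with $\alpha_k\le a^k$.*

*Proof.* Clearly (ii) implies (iii). If (i) fails, Lemma 2.3 gives chains with $\mathbb E\|\bar\xi_m-\mathbb E\xi_1\|\ge\varepsilon/2-\eta$ for every $m$. So (iii) implies (i).

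Assume (i) and fix $0<\varepsilon<1$. Take $\delta\le\varepsilon$ from Lemma 2.2. Choose $k$ with $2\tau_k(D)\le\varepsilon\delta$, and put $N=2^k$.

First consider $\zeta_1,\dots,\zeta_N\in D$ with common mean $v$ and first mixing coefficient at most $\delta$. For each outcome, their averages over the dyadic blocks of $\{1,\dots,N\}$ form a dyadic martingale in $D$. Its increments are $\pm(U-V)/2$, where $U,V$ are the averages over two sibling blocks. Taking expectations, we find a level at which the mean of $\mathbb E\|U-V\|$ over sibling pairs is at most $\varepsilon\delta$.

All but a fraction $\varepsilon$ of these pairs satisfy $\mathbb E\|U-V\|\le\delta$. In each pair one block precedes the other, so Lemma 2.2 gives $\mathbb E\|U-v\|\le\varepsilon$ and $\mathbb E\|V-v\|\le\varepsilon$ for them. For the other pairs these quantities are at most 2. Averaging over the level,

$$\mathbb E\|\bar\zeta_N-v\|\le3\varepsilon.\tag{3.2}$$

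Now let $r_m^2\le\delta/N$, so that $m>N$, and put $q=\lfloor m/N\rfloor$. Split the first $qN$ indices into $q$ arithmetic progressions of step $q$. By (3.1), the bound (3.2) applies to each progression. The remaining terms contribute at most $2N/m\le2\varepsilon$. Hence $\mathbb E\|\bar\xi_m-v\|\le5\varepsilon$, which proves (ii). □

For a unit ball, qualitative convergence improves itself to a polynomial rate.

**Proposition 3.2.** *Let $B$ be a separable superreflexive space whose unit ball contains no expanders. Then the same holds for $B^*$. Moreover, there are $C,c>0$ such that every centered sequence in the unit ball of $B$ or $B^*$ satisfies $\|\bar\xi_m\|_2\le Cr_m^c$.*

*Proof.* Suppose the ball of $B^*$ contains expanders. Take $\phi$ and $(w_i)$ from Lemma 2.3. Let $\psi(w)$ be a vector in the ball of $B$ that norms $\phi(w)-\mathbb E\phi$. Then

$$2\,\mathbb E\Big\|\frac1m\sum_j\psi(w_j)-\mathbb E\psi\Big\|\ge\frac1m\sum_j\mathbb E\langle\phi(w_1)-\mathbb E\phi,\psi(w_j)\rangle\ge\frac\varepsilon2-\eta.$$

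This contradicts Theorem 3.1 for $B$. It remains to prove the rate in one of the two spaces.

Let $e_n$ be the supremum of the $\|\cdot\|_2$ norms of averages over intervals of length $n$. With $\omega$ from Theorem 3.1, choose $N\ge2$ such that

$$32\,\omega\big(\sqrt{2/N}\big)^{1/2}+\tfrac18+N^{-1/2}\le\tfrac12.$$

We claim that

$$e_{2Nn}\le e_n/2+\sqrt{N\alpha_n}.\tag{3.3}$$

This is trivial if $\alpha_n>1/N$ or $e_n=0$. Otherwise split an interval of length $2Nn$ into blocks of length $n$. Let $\zeta_1,\dots,\zeta_N$ be the averages over the odd blocks. Put $\zeta_i'=\zeta_i1_{\{\|\zeta_i\|\le16e_n\}}$ and $\zeta_i''=\zeta_i-\zeta_i'$.

The variables $\zeta_i'-\mathbb E\zeta_i'$ are bounded by $32e_n$. By Theorem 3.1, their average has $\|\cdot\|_2$ norm at most $32e_n\,\omega(\sqrt{2/N})^{1/2}$.

The scalars $\|\zeta_i''\|$ lie in $[0,1]$. They have means at most $e_n/16$, variances at most $e_n^2$, and covariances at most $\alpha_n$. So the average of the $\zeta_i''-\mathbb E\zeta_i''$ has $\|\cdot\|_2$ norm at most $e_n/8+e_nN^{-1/2}+\sqrt{\alpha_n}$. The even blocks are treated in the same way, and (3.3) follows.

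Let $P=(2N)^k$ be the largest such power not exceeding $1/r_m$, and let $n=\lfloor m/P\rfloor$. Iterating (3.3) and using (3.1),

$$e_m\le2^{-k}+2\sqrt{N\alpha_n}+P/m\le2^{-k}+2\sqrt{Nr_m}+r_m.$$

This is the required bound with $c=\log2/\log(2N)$. □

### 3.2 The sharp variance inequality

In the classical spaces we can recover the full Hilbert space bound.

**Space Condition.** $B$ is separable and $\|\cdot\|^2$ has a Lipschitz derivative. Moreover, for some $C_0$ and $0<\theta\le1$,

$$\mathbb E\|\mathbb E(\xi|\mathcal J)-\mathbb E\xi\|\le C_0\,\alpha(\mathcal J,\sigma(\xi))^\theta\quad\text{whenever }\|\xi\|\le1.\tag{3.4}$$

The requirement on the derivative is the usual 2-smoothness of the norm.

**Lemma 3.3.** *The Space Condition holds for separable $L^p$ spaces and for the Schatten classes $S_p$, when $2\le p<\infty$. After renorming, it holds for every separable Banach lattice of type 2.*

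*Proof.* The spaces $L^p$ and $S_p$ are 2-smooth [2]. A lattice of type 2 can be renormed to be 2-convex and $q$-concave with constants one, for some $q<\infty$, and it is then 2-smooth [13, Sections 1.d and 1.f].

Each of these spaces is a Hilbert space or a real subspace of a complex interpolation space $[B_0,H]_\theta$ with $H$ Hilbert. For $L^p$ and $S_p$ one has $\theta=2/p$. For lattices this is Pisier's theorem [18].

We interpolate as in [19]. For finite σ-fields $\mathcal J,\mathcal D$, consider $\xi\mapsto\mathbb E(\xi|\mathcal J)-\mathbb E\xi$ on $\mathcal D$-measurable functions. Its norm from $L^\infty(B_0)$ to $L^1(B_0)$ is at most 2. In a Hilbert space,

$$|\mathbb E\langle\eta,\xi\rangle-\langle\mathbb E\eta,\mathbb E\xi\rangle|\le15\,\alpha(\mathcal J,\mathcal D)\|\eta\|_\infty\|\xi\|_\infty$$

for $\mathcal J$-measurable $\eta$ [7]. So the norm from $L^\infty(H)$ to $L^1(H)$ is at most $15\alpha(\mathcal J,\mathcal D)$. Complex interpolation gives (3.4) for finite σ-fields, and approximation gives the general case. □

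Summing (3.4) over lags would require $\sum_k\alpha_k^\theta<\infty$. The next two results remove the dependence on $\theta$ from the mixing condition.

Let $Q_\xi(u)=\inf\{s\ge0:P(\|\xi\|>s)\le u\}$. The quantity $\|\xi\|_{(a)}=(\int_0^aQ_\xi^2)^{1/2}$ satisfies the triangle inequality. For real variables whose σ-fields have coefficient at most α, Rio's covariance inequality [21] gives

$$|\mathrm{Cov}(\eta,\zeta)|\le4\|\eta\|_{(\alpha)}\|\zeta\|_{(\alpha)}.\tag{3.5}$$

The following bound has the shape of the two-part mixing assumption of [4].

**Lemma 3.4.** *Assume the Space Condition. Let $\eta\in B^*$ and $\zeta\in B$ be square integrable random variables with $\mathbb E\zeta=0$ and $\alpha(\sigma(\eta),\sigma(\zeta))\le\alpha\le1$. Then*

$$|\mathbb E\langle\eta,\zeta\rangle|\le(C_0+4)\,\alpha^{\theta/3}\|\eta\|_2\|\zeta\|_2+8\|\eta\|_{(\alpha)}\|\zeta\|_{(\alpha)}.$$

*Proof.* We may assume $\alpha>0$ and $\|\eta\|_2=\|\zeta\|_2=1$. Put $\Lambda=\alpha^{-\theta/3}$. Write $\eta=\eta'+\eta''$ with $\eta'=\eta1_{\{\|\eta\|\le\Lambda\}}$, and split $\zeta$ likewise. With $\mathrm{Cov}(\eta,\zeta)=\mathbb E\langle\eta,\zeta\rangle-\langle\mathbb E\eta,\mathbb E\zeta\rangle$, we have

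$$\mathbb E\langle\eta,\zeta\rangle=\mathrm{Cov}(\eta',\zeta')+\mathrm{Cov}(\eta'',\zeta')+\mathrm{Cov}(\eta,\zeta'').$$

By (3.4), the first term is at most $C_0\alpha^\theta\Lambda^2$ in absolute value. Applying (3.5) to the norms and using $\mathbb E\|\eta''\|\le1/\Lambda$, we get

$$|\mathrm{Cov}(\eta'',\zeta')|\le2\,\mathbb E\|\eta''\|\,\mathbb E\|\zeta'\|+4\|\eta\|_{(\alpha)}\|\zeta\|_{(\alpha)}\le2/\Lambda+4\|\eta\|_{(\alpha)}\|\zeta\|_{(\alpha)}.$$

The third term has the same bound. □

**Theorem 3.5.** *Assume the Space Condition. There is a constant $C_B$ such that all centered $B$-valued $\xi_1,\dots,\xi_m$ with $Q_{\xi_i}\le Q$, where $Q$ is nonincreasing, satisfy*

$$\mathbb E\Big\|\sum_{i=1}^m\xi_i\Big\|^2\le C_B\,m\sum_{k=0}^{m-1}\int_0^{\alpha_k}Q^2(u)\,du.$$

*In particular, $\|\bar\xi_m\|_2^2\le C_Br_m^2$ if $\|\xi_i\|\le1$.*

*Proof.* Put $H(a)=\int_0^aQ^2$ and normalize so that $H(1)=1$. Then $H(a)\ge a$. Define

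$$s=\max_I\frac1{|I|}\,\mathbb E\Big\|\sum_{i\in I}\xi_i\Big\|^2,\qquad A=1+\sum_{2^j<m}2^jH(\alpha_{2^j}),$$

where $I$ runs over the subintervals of $\{1,\dots,m\}$. Since $A\le2\sum_{k<m}H(\alpha_k)$, it suffices to prove $s\le CA$. Constants below depend only on $B$.

Relabel a maximizing interval as $\{1,\dots,n\}$ and let $S_i$ be its partial sums. Let $G$ be the derivative of $\|\cdot\|^2$, with Lipschitz constant $\Gamma$. Then $G(0)=0$ and

$$\|S_n\|^2\le\sum_{i=1}^n\langle G(S_{i-1}),\xi_i\rangle+\frac\Gamma2\sum_{i=1}^n\|\xi_i\|^2.$$

Put $t_j(i)=\max\{0,\,2^j(\lceil i/2^j\rceil-2)\}$. By telescoping,

$$G(S_{i-1})=\big[G(S_{i-1})-G(S_{t_0(i)})\big]+\sum_{2^j<n}\big[G(S_{t_j(i)})-G(S_{t_{j+1}(i)})\big].$$

The first bracket vanishes for $i=1$ and otherwise has norm at most $\Gamma\|\xi_{i-1}\|$. Its total contribution to $\mathbb E\|S_n\|^2$ is at most $\Gamma n$.

Fix $j$ and a dyadic block $I$ of length $2^j$, truncated at $n$. Both $t_j$ and $t_{j+1}$ are constant on $I$, and $0\le t_j-t_{j+1}\le2^{j+1}$. Set

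$$\eta=G(S_{t_j})-G(S_{t_{j+1}}),\qquad\zeta=\sum_{i\in I}\xi_i.$$

Either $\eta=0$, or $\eta$ and $\zeta$ are separated by a lag of at least $2^j$. Also $\|\eta\|\le\Gamma\|S_{t_j}-S_{t_{j+1}}\|$. The definition of $s$ and the triangle inequality give

$$\|\eta\|_2\|\zeta\|_2\le2\Gamma\,2^j\min\{s,2^j\},\qquad\|\eta\|_{(a)}\|\zeta\|_{(a)}\le2\Gamma\,4^jH(a).$$

There are at most $2n/2^j$ such blocks. With $\gamma=\theta/3$, Lemma 3.4 yields

$$s\le CA+C\sum_{2^j<m}\alpha_{2^j}^\gamma\min\{s,2^j\}.$$

Now $\alpha_{2^j}\le H(\alpha_{2^j})\le A2^{-j}$. Splitting the sum according to whether $2^j\le s$ gives two geometric series, and so

$$s\le CA+CA^\gamma s^{1-\gamma}.$$

Since $s$ is finite, this implies $s\le C'A$. □

**Corollary 3.6.** *Assume the Space Condition. If $(\xi_i)$ is strictly stationary and centered, and*

$$\sum_{k\ge0}\int_0^{\alpha_k}Q_{\xi_1}^2(u)\,du<\infty,\tag{3.6}$$

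*then $\sqrt m\,\bar\xi_m$ converges in law in $B$ to a centered Gaussian vector. In a separable Banach lattice, (3.6) implies this conclusion for all such sequences if and only if the lattice has type 2.*

*Proof.* Let $h_n(v)$ be the first nearest point to $v$ among the first $n$ terms of a dense sequence starting with 0. Let $Q_n$ be the quantile function of $\|\xi_1-h_n(\xi_1)\|$. Then $Q_n\le Q_{\xi_1}$ and $Q_n\to0$ on $(0,1)$.

Centering this remainder increases $Q_n$ by at most $\int_0^1Q_n$, and so multiplies $\int_0^aQ_n^2$ by at most 4. By Theorem 3.5 and dominated convergence, the normalized sums of the centered remainders tend to zero in $\|\cdot\|_2$ as $n\to\infty$, uniformly in $m$.

Unless $\xi_1=0$, (3.6) implies $\sum\alpha_k<\infty$. The scalar central limit theorem [8] and the Cramér–Wold device then give a Gaussian limit for the centered normalized sums of $h_n(\xi_i)$. So the laws of $\sqrt m\,\bar\xi_m$ form a Cauchy sequence in the Prokhorov metric. Their limit is a limit of centered Gaussian laws, hence centered Gaussian.

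For lattices, sufficiency follows from Lemma 3.3. Type 2 is necessary already for independent sequences [10]. □

Condition (3.6) is the condition of [8], which is essentially optimal even for real variables.

## 4 Error analysis

Let $\langle\cdot,\cdot\rangle_m$ be the normalized inner product on $\mathbb R^m$. When it is applied to functions, they are evaluated at the sample points. Let $\|\cdot\|_\rho$ be the norm of $L^2_{\rho_X}$. Define

$$Tg=\frac1m\sum_jg_jK(\cdot,x_j),\qquad T_*g=\frac1m\sum_ig_iK(x_i,\cdot).$$

These operators are adjoint for $\langle\cdot,\cdot\rangle_m$. With $g_{\mathbf z}=m\mathbf c_{\mathbf z}$, the normal equations are

$$f_{\mathbf z}=Tg_{\mathbf z},\quad\lambda g_{\mathbf z}=T_*(\mathbf y-f_{\mathbf z}),\qquad f_\lambda=Lg_\lambda,\quad\lambda g_\lambda=L^*(f_\rho-f_\lambda).\tag{4.1}$$

The last identity defines $g_\lambda$ at every point of $X$.

### 4.1 Upper estimate of the sample error

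The error is controlled by three centered empirical means:

$$\Delta_1=T_*(\mathbf y-f_\lambda)-L^*(f_\rho-f_\lambda),\qquad\Delta_2=Tg_\lambda-Lg_\lambda,$$

$$\Delta_3(u,v)=\frac1m\sum_iK(x_i,u)K(x_i,v)-\int K(x,u)K(x,v)\,d\rho_X(x).$$

**Lemma 4.1.** *Let $\mathcal E=\lambda^{-1/2}\|\Delta_1\|_\infty+\|\Delta_2\|_\infty$. Then*

$$\|f_{\mathbf z}-f_\lambda\|_\infty\le(1+\lambda^{-1/2})\,\mathcal E,\qquad\|f_{\mathbf z}-f_\lambda\|_\rho\le\Big(2+\sqrt{\|\Delta_3\|_\infty/\lambda}\Big)\,\mathcal E.$$

*Proof.* Put $h=g_{\mathbf z}-g_\lambda\in\mathbb R^m$. By (4.1), $f_{\mathbf z}-f_\lambda=Th+\Delta_2$ and $\lambda h=\Delta_1-T_*(Th+\Delta_2)$. Pairing the second identity with $h$ gives

$$\|Th\|_m^2+\lambda\|h\|_m^2=\langle\Delta_1,h\rangle_m-\langle\Delta_2,Th\rangle_m.$$

By the Cauchy–Schwarz inequality, the left side is at most $\mathcal E^2$. Now use $\|Th\|_\infty\le\|h\|_m$ and $\|Th\|_\rho^2\le\|Th\|_m^2+\|\Delta_3\|_\infty\|h\|_m^2$. □

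### 4.2 The criterion for the network

**Theorem 4.2.** *Let $K$ satisfy the Online Condition.*

(1) *If the Expander Condition holds, there is a modulus $\omega$, depending only on $K$, such that for all $\rho$, all samples and all $\lambda>0$,*

$$\mathbb E\|f_{\mathbf z}-f_\lambda\|_\infty\le2(1+\lambda^{-1/2})^3\,\omega(r_m).$$

(2) *If it fails, there are $c>0$ and $m_0$ with the following property. For all $\lambda>0$, $m\ge m_0$ and $0<a<1$, there are a finitely supported $\rho$ and a stationary sample with $\alpha_k\le a^k$ such that*

$$\mathbb E\|f_{\mathbf z}-f_\lambda\|_\infty\ge\frac{c\lambda}{(1+\lambda)^2}.$$

*Proof.* **Case (1).** Since $\|f_\rho\|_\rho\le1$, we have $\|g_\lambda\|_\infty\le1/\lambda$ and $\|f_\lambda\|_\infty\le\|g_\lambda\|_\rho\le\lambda^{-1/2}$. Thus $\Delta_1$ is the centered average of variables in $(1+\lambda^{-1/2})D_1$, and $\Delta_2$ is the centered average of variables in $\lambda^{-1}D_0$. The bound follows from Lemma 2.1, Theorem 3.1 and Lemma 4.1.

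**Case (2).** We first construct inputs for which the kernel matrix is biased. Suppose $D_1$ contains expanders with constant $\varepsilon$. Apply Lemma 2.3 with $\eta=\varepsilon/20$. We may take

$$\phi(w)=\int sK(x,\cdot)\,d\mu_w(x,s),$$

where each $\mu_w$ is a finitely supported probability measure on $X\times\{\pm1\}$. Let $\nu_w$ be the point mass at a pair $(u,t)\in X\times\{\pm1\}$ with

$$t\,(\phi(w)-\mathbb E\phi)(u)\ge\tfrac12\|\phi(w)-\mathbb E\phi\|_\infty.$$

Define

$$M(w,w')=\iint stK(x,u)\,d\mu_w(x,s)\,d\nu_{w'}(u,t),$$

and let $\bar M$ be its mean for independent $w,w'$ with the stationary law. Then

$$\mathbb EM(w_i,w_j)\ge\bar M+\varepsilon/4-\eta=\bar M+\varepsilon/5\qquad(i,j\le m).\tag{4.2}$$

If instead $D_0$ contains expanders, let $\nu_w$ represent $\phi(w)$ and let $\mu_w$ be the point mass. This again gives (4.2).

Given the chain, generate triples $(x_i,e_i,e_i')$ independently. With probability $1/2$, draw $(x_i,e_i)$ from $\mu_{w_i}$ and set $e_i'=0$. Otherwise draw $(x_i,e_i')$ from $\nu_{w_i}$ and set $e_i=0$. This sequence is stationary and has $\alpha_k\le a^k$.

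Put $\bar e(x)=\mathbb E(e_1|x_1=x)$, $g=L^*\bar e$ and $\hat g=T_*e$. We have $\mathbb E\,e_j'g(x_j)=\bar M/4$. For $i\ne j$ we have $\mathbb E\,e_ie_j'K(x_i,x_j)=\mathbb EM(w_i,w_j)/4$, while $e_ie_i'=0$. Hence, for $m\ge10/\varepsilon$,

$$\mathbb E\|\hat g-g\|_m\ge\mathbb E\langle e',\hat g-g\rangle_m\ge\frac\varepsilon{20}-\frac1{4m}\ge\frac\varepsilon{40}.\tag{4.3}$$

Next we choose outputs that pass this bias to the network. Let $\kappa=\lambda/(1+\lambda)$ and

$$y_i=\kappa\big(e_i+\lambda^{-1}Lg(x_i)\big).$$

Then $|y_i|\le1$ and $f_\rho=\kappa\lambda^{-1}(\lambda I+LL^*)\bar e$. So $\lambda f_\lambda=\kappa Lg$ and $y_i-f_\lambda(x_i)=\kappa e_i$. By (4.1),

$$\kappa(T\hat g-Lg)=(\lambda I+TT_*)(f_{\mathbf z}-f_\lambda),$$

and therefore

$$\|T\hat g-Lg\|_\infty\le\frac{(1+\lambda)^2}\lambda\|f_{\mathbf z}-f_\lambda\|_\infty.\tag{4.4}$$

Finally,

$$\|\hat g-g\|_m^2=\langle e,T\hat g\rangle_m-2\langle\bar e,T\hat g\rangle_\rho+\|g\|_m^2.$$

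If $T\hat g$ is replaced by $Lg$, the right side has expectation $\|g\|_\rho^2-2\|g\|_\rho^2+\|g\|_\rho^2=0$. Thus $\mathbb E\|\hat g-g\|_m^2\le3\,\mathbb E\|T\hat g-Lg\|_\infty$. Together with (4.3) and (4.4), this proves the claim with $c=(\varepsilon/40)^2/3$. □

## 5 Learning rates

We use the same regularity assumption as [23].

**Prior Condition.** $f_\rho=(LL^*)^{\beta/2}g_\rho$ for some $0<\beta\le2$ and $\|g_\rho\|_\rho\le R$.

Let $0<\lambda\le1$ and $\beta'=\min\{\beta,1\}$. The spectral theorem and (4.1) give

$$\|f_\lambda-f_\rho\|_\rho\le R\lambda^{\beta/2},\qquad\|g_\lambda\|_\infty\le R\lambda^{\beta/2-1},\qquad\|f_\lambda\|_\infty\le\|g_\lambda\|_\rho\le R\lambda^{(\beta'-1)/2}.\tag{5.1}$$

In particular, under the Online and Expander Conditions, Theorem 4.2 gives consistency uniformly over the Prior Condition, provided $\lambda$ tends to zero slowly enough as $r_m\to0$. For a fixed feature space we can say more.

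**Theorem 5.1.** *Let $B$ be a separable superreflexive Banach space.*

(1) *Suppose its unit ball contains no expanders. Then there is $c=c(B)>0$ such that, for every kernel (2.1) with bounded continuous $\Phi,\Psi$, the Prior Condition and the choice $\lambda=r_m^{2c/(\beta+3)}$ give*

$$\mathbb E\|f_{\mathbf z}-f_\rho\|_\rho\le Cr_m^{c\beta/(\beta+3)}.$$

*The constant $C$ depends only on $B$, $R$, $c_0$ and the bounds on $\Phi,\Psi$.*

(2) *Otherwise there is one such kernel, on a bounded subset of $B\times B^*$, with the following property. For all large $m$ and every $\lambda>0$, some stationary sample with $\alpha_k\le2^{-k}$ and $y_i\equiv1$ has*

$$\mathbb E\|f_{\mathbf z}-f_\rho\|_\rho\ge1/2.$$

*Its distribution satisfies the Prior Condition for every $0<\beta\le2$, with $R$ independent of $m$ and $\lambda$.*

*Proof.* **Case (1).** By (2.1), $\|\Delta_1\|_\infty$ and $\|\Delta_2\|_\infty$ are controlled by centered averages in $B$, $B^*$ and $\mathbb R$. Use Proposition 3.2 in the proof of Theorem 4.2(1). This gives $\mathbb E\|f_{\mathbf z}-f_\lambda\|_\infty\le C\lambda^{-3/2}r_m^c$. Add the approximation error from (5.1).

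**Case (2).** Let $\varepsilon\le2$ be the expander constant. On $X=\{(v,v^*):\|v\|\le2,\ \|v^*\|\le2\}$ define

$$K\big((v,v^*),(u,u^*)\big)=\tfrac15\big(\langle v,u^*\rangle-\varepsilon/4\big).$$

Apply Lemma 2.3 with $a=1/2$. Put $v(w)=\phi(w)-\mathbb E\phi$, let $J(w)$ be a norming functional for $v(w)$, and put $v^*(w)=J(w)-\mathbb EJ$. Take $x_i=(v(w_i),v^*(w_i))$ and $y_i=1$. Both coordinates are centered, so $L1=L^*1=-\varepsilon/20$. The Prior Condition therefore holds with $R=(20/\varepsilon)^\beta$.

Let $k_j=K(x_j,x_j)$. Then $\mathbb Ek_j\ge\varepsilon/20$, and the variance of $\langle1,k\rangle_m$ is at most $16/m$. For large $m$, this average is positive with probability at least $3/4$. Also $\mathbb E|K(x_i,x_j)-k_j|\le\eta$.

If the kernel matrix had entries exactly $k_j$, the minimizer would be $g_{\mathbf z}=k/(\lambda+\|k\|_m^2)$. For fixed $m$ and $\lambda$, the minimizer is uniformly continuous on matrices with entries in $[-1,1]$. So for small $\eta$ we have $\langle1,g_{\mathbf z}\rangle_m\ge-1$ with probability at least $2/3$. On this event

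$$\int f_{\mathbf z}\,d\rho_X=-\frac\varepsilon{20}\langle1,g_{\mathbf z}\rangle_m\le\frac1{10},$$

and hence $\|f_{\mathbf z}-1\|_\rho\ge9/10$. □

**Theorem 5.2.** *Let $X$ be a bounded domain of $\mathbb R^n$, and let $K$ be Hölder continuous of some order $0<s\le1$. Assume the Prior Condition. Choose $\lambda=r_m$ if $\beta\le1$, and $\lambda=r_m^{2/(\beta+1)}$ if $\beta\ge1$. Then*

$$\mathbb E\|f_{\mathbf z}-f_\rho\|_\rho\le\begin{cases}Cr_m^{\beta/2}&\text{when }0<\beta\le1,\\ Cr_m^{\beta/(\beta+1)}&\text{when }1\le\beta\le2,\end{cases}$$

*where $C$ depends only on $X$, $K$ and $R$.*

*Proof.* Let $X'$ be $X$ or $X\times X$. Choose $2^{-j}$-nets $X_j\subset X'$ with $|X_j|\le C2^{2nj}$. For $j\ge1$ and $v\in X_j$, let $v^-$ be a nearest point of $X_{j-1}$.

For a function $f$ on $X'$, let $\mathcal If$ be the sequence of all values $f(v)$ with $v\in X_0$, together with all numbers $2^{js/2}(f(v)-f(v^-))$ with $v\in X_j$, $j\ge1$. Fix $p>4n/s$. For Hölder continuous $f$,

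$$\|f\|_\infty\le C\|\mathcal If\|_{\ell^p}\le C'\|f\|_{C^s}.$$

The first inequality follows by telescoping along the nets. The second follows from $\sum_j2^{2nj-jsp/2}<\infty$.

The functions $K(x,\cdot)$, $K(\cdot,x)$ and $(u,v)\mapsto K(x,u)K(x,v)$ have Hölder norms bounded uniformly in $x$. Since $\mathcal I$ is linear, Theorem 3.5 in $\ell^p$ applies to the images of the summands of $\Delta_1,\Delta_2,\Delta_3$. With (5.1) it gives

$$\|\mathcal E\|_2\le Cr_m\lambda^{\beta'/2-1},\qquad\mathbb E\|\Delta_3\|_\infty\le Cr_m.$$

By Lemma 4.1 and the Cauchy–Schwarz inequality,

$$\mathbb E\|f_{\mathbf z}-f_\rho\|_\rho\le Cr_m\lambda^{\beta'/2-1}\big(1+\sqrt{r_m/\lambda}\big)+R\lambda^{\beta/2}.$$

Both choices of $\lambda$ satisfy $r_m\le\lambda\le1$ and give the stated rates. □

**Remark 5.3.** *Suppose $\alpha_k=O(k^{-t})$ with $t>0$ and $t\ne1$. For $\beta\le1$, Theorem 5.2 gives the rate $m^{-\beta\min\{t,1\}/4}$. This is the rate of [23, Theorem 5.1] without its logarithm and without the Kernel Condition. That condition forces $\sum\sigma_l<\infty$. So it fails for $K(x,u)=k(x-u)$ on $(0,1)$ with the uniform measure whenever $k$ is a 1-periodic Hölder function whose Fourier series is not absolutely convergent. Unlike the mixing conditions in [1], the exponent $t$ need not grow with $n/s$. For $\beta>1$ the rates of [23] are faster when the Kernel Condition holds, and [23] also allows unbounded outputs. We do not claim that our learning rates are minimax.*

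**Remark 5.4.** *If $X$ is compact, then $D_0$ and $D_1$ are compact and both conditions of Section 2 hold. The criterion therefore matters for noncompact input spaces. The recent preprint [27] uses maps of expanders with short edges to obtain a superreflexive space whose sphere does not embed uniformly into Hilbert space. Such maps put a space in the second case of Theorem 5.1. None of our proofs depends on that construction. The proof of Theorem 4.2(2) does not use the Online Condition, but we have not proved sufficiency of the Expander Condition without it.*
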